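# On the Growth of Minimum Equivalent Subsets in Switched Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-horizon value function of a discrete-time switched linear quadratic regulation problem is a minimum of quadratic forms. This paper determines, up to constant factors, how the number $N_k$ of forms needed at horizon $k$ can depend on $k$. The ratios $N_{k+1}/N_k$ are always bounded, and this turns out to be the only restriction, already in the plane. For every $\mu>1$ and $\delta\in(0,1)$, we construct one second-order system with $O(\mu^4/\delta)$ stable, controllable subsystems and positive definite weights. For every sequence with $h_0=1$ and $1\le h_{k+1}\le\mu h_k$, a suitable real terminal weight for this system gives $(1-\delta)h_k\le N_k\le h_k+4$ for all $k\ge3$. Conversely, the number of subsystems must grow at least like a power of $1/\delta$, and some such sequences are not asymptotically equal to $N_k$ for any problem of any order. The results concern exact representations of the value function, and the systems are specially constructed.

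## 1 Introduction

In a switched linear system, the controller chooses at each step both a linear subsystem and an input to it. The discrete-time linear quadratic regulation problem for such systems (the DLQRS problem) has a simple exact solution. Zhang and Hu [1] showed that its value function with $k$ steps to go is the minimum of at most $M^k$ quadratic forms, where $M$ is the number of subsystems. Many of these forms may be redundant. A smallest subset with the same minimum is called a minimum equivalent subset (MES). Its size $N_k$ is the number of matrices that an ideal exact pruning method has to store.

The subject of this paper is the behavior of $N_k$ as a function of $k$. In the second-order examples of [1], the pruned sets stop growing after a few steps, and in 1000 random second-order problems they contain fewer than 50 matrices at termination. The value functions also converge exponentially fast under mild conditions [1, 2]. These facts suggest looking for a structure theorem. For instance, one might hope that in the plane $N_k$ is either polynomially bounded or exponential, that it has a growth rate, or that its growth is governed by the infinite-horizon value function.

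Earlier work addresses related questions. Relaxed pruning trades accuracy for smaller sets [3, 4], and Gaubert, McEneaney and Qu [5] estimate how many quadratic forms are needed to approximate a smooth function. The closest work on exact counts is that of Wu and He [6]. For switched systems without a continuous input, they count the vertices of the convex hull of the $k$-step reachable set and prove polynomial bounds for several classes of matrices. Ahmadi and Jungers [7] show that the number of pieces needed in a piecewise quadratic Lyapunov function is unbounded over planar systems. More recent examples show that infinite-horizon value functions can fail to be piecewise smooth for switched linear systems [8], and can have infinitely many pieces for piecewise affine systems [9]. To our knowledge, the sequences $(N_k)$ that can occur have not been described.

This paper makes three contributions. First, we show that a sequence of positive integers agrees with some $(N_k)$ up to constant factors if and only if its consecutive ratios are bounded above. Once the bound on the ratios and a relative accuracy $\delta$ are fixed, a single second-order system produces all such sequences, up to an additive error of four, and only its terminal weight changes. In particular, none of the structure theorems suggested above holds in general. Secondly, the convex pruning test of [1] finds the exact MES in these problems, so the result also describes the output of that method. Finally, we prove that the relative error cannot be removed, and that a second-order system with this property needs a number of subsystems that is at least a power of $1/\delta$.

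Two ideas are borrowed. Storing an infinite sequence in the Cantor-type expansion of one real parameter is familiar from analog computation [10]. Choosing weights to obtain a prescribed Riccati solution is standard in inverse optimal control. The form of the main result is analogous to the characterization of growth functions of algebras and hereditary languages by Bell and Zelmanov [11], which is not used here.

Section 2 states the problem. Section 3 realizes recursions on scalar quadratic polynomials as value iterations of second-order systems. Section 4 proves the main theorem, and Section 5 proves the limits on its accuracy. Examples and concluding remarks follow in Sections 6 and 7.

## 2 Problem Formulation

Consider the system

$$x(t+1)=A_{v(t)}x(t)+B_{v(t)}u(t),$$

where $x(t)\in\mathbb R^n$ and the mode $v(t)$ is chosen freely from a set $\mathbb M$ of $M$ elements. Given weights $Q_i\succeq0$, $R_i\succ0$ and $Q_f\succeq0$, let $V_k(z)$ be the minimum over $u$ and $v$ of

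$$x(k)^TQ_fx(k)+\sum_{t=0}^{k-1}\big(x(t)^TQ_{v(t)}x(t)+u(t)^TR_{v(t)}u(t)\big),\qquad x(0)=z.$$

By a *system* we mean the data $(A_i,B_i,Q_i,R_i)_{i\in\mathbb M}$. A *DLQRS problem* is a system together with a terminal weight $Q_f$. All data are real, and $\|\cdot\|$ is the spectral norm.

The Riccati mapping of mode $i$ is

$$\rho_i(P)=Q_i+A_i^TP\,(I+B_iR_i^{-1}B_i^TP)^{-1}A_i. \tag{1}$$

Write $\rho_{\mathbb M}(\mathcal H)=\{\rho_i(P):i\in\mathbb M,\ P\in\mathcal H\}$, and put $\mathcal H_0=\{Q_f\}$ and $\mathcal H_{k+1}=\rho_{\mathbb M}(\mathcal H_k)$. By [1, Theorem 1],

$$V_k(z)=\min_{P\in\mathcal H_k}z^TPz.$$

**Definition 1.** Two finite sets of symmetric matrices are *equivalent*, written $\mathcal H\sim\mathcal H'$, if their quadratic forms have the same pointwise minimum. A matrix $P\in\mathcal H$ is *essential* if it is the only minimizer at some point. The set of essential matrices is denoted by $\Gamma(\mathcal H)$, and $N_k=|\Gamma(\mathcal H_k)|$.

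The next lemma shows that $\Gamma(\mathcal H)$ is the unique MES. Its second part is the self-iteration property of [1, Lemma 4].

**Lemma 1.**

1. $\Gamma(\mathcal H)\sim\mathcal H$, and every finite set equivalent to $\mathcal H$ contains $\Gamma(\mathcal H)$.
2. For sets of positive semidefinite matrices, $\mathcal H\sim\mathcal H'$ implies $\rho_{\mathbb M}(\mathcal H)\sim\rho_{\mathbb M}(\mathcal H')$. Consequently $N_{k+1}\le MN_k$.

*Proof.* The points at which no two distinct forms tie are dense, so $\Gamma(\mathcal H)\sim\mathcal H$ by continuity. If $P$ is essential and $\mathcal H'\sim\mathcal H$, the polynomial $\prod_{P'\in\mathcal H'}z^T(P-P')z$ vanishes on an open set. Hence one factor is identically zero, and $P\in\mathcal H'$.

If $V$ is the minimum defined by $\mathcal H$, then the minimum defined by $\rho_{\mathbb M}(\mathcal H)$ is

$$\min_{i,u}\big[z^TQ_iz+u^TR_iu+V(A_iz+B_iu)\big].$$

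This depends only on $V$. In particular, $\Gamma(\mathcal H_{k+1})\subseteq\rho_{\mathbb M}(\Gamma(\mathcal H_k))$. ∎

Thus $N_k$ is the least number of quadratic forms whose minimum is $V_k$, even if forms outside $\mathcal H_k$ are allowed.

**Definition 2.** Let $\mu>1$. A real sequence $(h_k)_{k\ge0}$ is *$\mu$-admissible* if $h_0=1$ and $1\le h_{k+1}\le\mu h_k$ for all $k$.

An admissible sequence may fall by an arbitrarily large factor in a single step. By Lemma 1, $(N_k)$ is always admissible for some $\mu$.

**Problem 1.** Determine which admissible sequences occur as $(N_k)$, and with what accuracy.

## 3 Systems with Prescribed Value Iterations

We first describe a convenient way to specify second-order systems. In this section and the next, all polynomials have degree at most two in a real variable $\xi$.

**Definition 3 (Scheme).** A *scheme* is a finite directed graph, with loops and parallel edges allowed, that has a distinguished vertex $*$ without outgoing edges. The other vertices are called *cells*. Each edge $r$ carries an affine map $f_r:\mathbb R\to\mathbb R$, a weight $g_r>0$, and a polynomial $e_r$ that is nonnegative on $\mathbb R$. We require that:

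1. $f_r([-1,1])\subset(-1,1)$ for every edge $r$;
2. $e_r=0$ whenever $r$ lies on a cycle;
3. every cell has a path to $*$ of each length $k\ge1$.

All paths below end at $*$ and may repeat edges. The *level* of a path is its length, and $r\pi$ denotes the edge $r$ followed by the path $\pi$. For a parameter $\theta\in[-1,1]$, define

$$q_\emptyset(\xi)=(2\xi-\theta)^2,\qquad q_{r\pi}=e_r+g_r\,q_\pi\circ f_r. \tag{2}$$

The following lemma places each cell in its own sector of the plane. In that sector, value iteration follows (2) up to a factor of two, uniformly in the horizon.

**Lemma 2 (Realization).** Fix the graph and the maps $f_r$ of a scheme. There is an $\eta>0$ with the following property. Suppose that all $g_r\le\eta$, and let $B$ be any matrix with two rows and $\|B\|\le1$. Then there are a number $\omega\in(0,1]$ and a second-order system, with one mode per edge and one further mode, such that

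$$B_i=B,\qquad R_i=I,\qquad Q_i\succ0,\qquad\|A_i\|<1.$$

For each $\theta\in[-1,1]$, there are a terminal weight $Q_f\succ0$ and polynomials $p_\pi$, with $p_\emptyset=q_\emptyset$, that satisfy the following.

(a) On $\mathbb R$, $\ \frac12g_r\,q_\pi\circ f_r\le p_{r\pi}-e_r\le g_r\,q_\pi\circ f_r$. In particular, $\frac12q_\pi\le p_\pi\le q_\pi$.

(b) If $\pi,\pi'$ start at the same vertex and $p_\pi\le p_{\pi'}$ on $\mathbb R$, then $p_{r\pi}\le p_{r\pi'}$ on $\mathbb R$.

(c) Among the distinct polynomials $p_\pi$ of a given starting cell and level, call $p$ *visible* if at some $\xi$ it is strictly smaller than all the others and $\omega p(\xi)<1-\xi^2$. Then, for $k\ge1$, $N_k-1$ is the sum over the cells of the numbers of visible polynomials of level $k$.

*Proof.* We use three small positive constants. The constants $\kappa$ and $\eta$, like the constants denoted by $C$, depend only on the graph and the maps. The constant $\tau\le\kappa$ is chosen last. It may also depend on the $g_r$ and $e_r$, but not on $\theta$.

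*Step 1: Sectors.* Assign to the vertices $c$ distinct multiples $o_c$ of $3$, and put $z_c(\xi)=(1,o_c+\xi)^T$. For a polynomial $q$, let $[q]_c$ be the symmetric matrix with $z_c(\xi)^T[q]_c\,z_c(\xi)=q(\xi)$. Then $[q]_c\succeq0$ exactly when $q\ge0$ on $\mathbb R$. Define

$$W_c=[\xi^2-1]_c,\qquad P_c=I+\kappa W_c,$$

with $\kappa$ so small that $\frac12I\preceq P_c\preceq2I$. The sectors $Z_c=\{z:z^TW_cz\le0\}$ meet only at the origin.

For an edge $r:c\to c'$, let $F_r$ be the matrix with $F_rz_c(\xi)=z_{c'}(f_r(\xi))$. Then $F_r^T[q]_{c'}F_r=[q\circ f_r]_c$.

Choose $L>1$ such that $f_r([-L,L])\subset(-1,1)$ for all $r$. Let $Z_c^+$ consist of all real multiples of the vectors $z_c(\xi)$ with $|\xi|\le L$. By compactness, there is an $\alpha>0$ such that, for every edge $r:c\to c'$ and every unit vector $z$,

$$z\in Z_c^+\ \Rightarrow\ (F_rz)^TW_{c'}(F_rz)\le-\alpha,\qquad z\notin Z_c^+\ \Rightarrow\ z^TW_cz\ge\alpha. \tag{3}$$

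*Step 2: Subsystems.* The additional mode has $A=0$ and $Q=I$, so its Riccati mapping has the constant value $I$. For an edge $r:c\to c'$, set

$$A_r=\sqrt{g_r}\,(I+BB^TP_{c'})F_r,$$

$$Q_r=P_c+\tau[e_r]_c-g_rF_r^T(P_{c'}+P_{c'}BB^TP_{c'})F_r.$$

For small $\eta$ we have $Q_r\succ0$, $\|A_r\|<1$ and $g_r\|F_r\|^2\le\frac12$.

By (1), $\rho_r(P_{c'})=P_c+\tau[e_r]_c$. The corresponding closed-loop matrix is $(I+BB^TP_{c'})^{-1}A_r=\sqrt{g_r}F_r$. Completing the square in the input gives, for symmetric $\Delta$ with $\|\Delta\|\le\frac12$,

$$\rho_r(P_{c'}+\Delta)=P_c+\tau[e_r]_c+g_rF_r^T\Psi_{c'}(\Delta)F_r, \tag{4}$$

where

$$y^T\Psi_{c'}(\Delta)y=\min_w\big[w^T(I+B^TP_{c'}B)w+(y+Bw)^T\Delta(y+Bw)\big].$$

This formula shows that $\Psi_{c'}$ is monotone. Explicitly, $\Psi_{c'}(\Delta)=\Delta(I+G\Delta)^{-1}$, where $G=B(I+B^TP_{c'}B)^{-1}B^T$ satisfies $0\preceq G\preceq I$. Hence

$$\|\Psi_{c'}(\Delta)-\Delta\|\le2\|\Delta\|^2. \tag{5}$$

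For $\Delta\succeq0$ we also have $\Psi_{c'}(\Delta)=\Delta^{1/2}(I+\Delta^{1/2}G\Delta^{1/2})^{-1}\Delta^{1/2}$, so

$$(1+\|\Delta\|)^{-1}\Delta\preceq\Psi_{c'}(\Delta)\preceq\Delta. \tag{6}$$

*Step 3: Matrices along paths.* Put $X_\emptyset=\tau[q_\emptyset]_*$ and $Q_f=P_*+X_\emptyset$. For $r:c\to c'$ and a path $\pi$ from $c'$, put

$$X_{r\pi}=\tau[e_r]_c+g_rF_r^T\Psi_{c'}(X_\pi)F_r.$$

For a path $\pi$ from $c$, define $p_\pi$ by $X_\pi=\tau[p_\pi]_c$, and let $Y_\pi=\tau[q_\pi]_c$. The matrices $Y_\pi$ obey the same recursion with $\Psi_{c'}$ replaced by the identity map. By (6), $0\preceq X_\pi\preceq Y_\pi$. Moreover,

$$\|Y_{r\pi}\|\le\tau\|[e_r]_c\|+\tfrac12\|Y_\pi\|.$$

An edge with $e_r\ne0$ occurs at most once in a path. Therefore the sum of $\|Y_{\pi'}\|$ over all tails $\pi'$ of a path $\pi$, including $\pi$ itself, is at most $C'\tau$. Here $C'$ does not depend on $\pi$, $\theta$ or $\tau$. Induction using (6) gives

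$$\Psi_c(X_\pi)\succeq\prod_{\pi'}(1+\|Y_{\pi'}\|)^{-1}\,Y_\pi\succeq e^{-C'\tau}Y_\pi.$$

Choose $\tau\le\kappa$ such that

$$C'\tau<\min\{\tfrac12,\ \kappa,\ \tfrac12\kappa\alpha\min_rg_r\}. \tag{7}$$

Then (a) holds. Property (b) follows from the monotonicity of $\Psi_{c'}$.

*Step 4: All other matrices are redundant.* Let $\mathcal S_0=\{Q_f\}$. For $k\ge1$, let $\mathcal S_k$ consist of $I$ and all matrices $P_c+X_\pi$, where $\pi$ is a path of level $k$ from $c$.

By (4), $\rho_{\mathbb M}(\mathcal S_k)$ contains $\mathcal S_{k+1}$. Each remaining member has the form $\rho_r(P)$, where $r:c\to c'$ and either $P=I$ or $P=P_{c''}+X_{\pi''}$ with $c''\ne c'$. Put $\Delta=P-P_{c'}$. Then $\|\Delta\|\le C\kappa\le\frac12$ for small $\kappa$. Let $z$ be a unit vector.

If $z\in Z_c^+$, then $y=F_rz$ lies in $Z_{c'}$, where $y^TPy\ge|y|^2$. By (3) and (5), for small $\kappa$,

$$y^T\Psi_{c'}(\Delta)y\ge\kappa\alpha-C\kappa^2\ge\tfrac12\kappa\alpha.$$

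By (4) and (7), $z^T\rho_r(P)z>z^T(P_c+X_\pi)z$ for every path $\pi$ from $c$.

If $z\notin Z_c^+$, then (3)–(5) give $z^T\rho_r(P)z\ge1+\kappa\alpha-C\eta\kappa>1$ for small $\eta$.

Thus, for every path $\pi$ from $c$ and every $z$,

$$z^T\rho_r(P)z\ge\min\{|z|^2,\ z^T(P_c+X_\pi)z\}. \tag{8}$$

Since $c$ has a path of level $k+1$, it follows that $\rho_{\mathbb M}(\mathcal S_k)\sim\mathcal S_{k+1}$. By Lemma 1, $\mathcal H_k\sim\mathcal S_k$ and $\Gamma(\mathcal H_k)=\Gamma(\mathcal S_k)$ for all $k$.

*Step 5: Counting.* For $k\ge1$, the matrix $I$ is the only minimizer in $\mathcal S_k$ at $(0,1)^T$. The form of $P_c+X_\pi$ can be smaller than $|z|^2$ only in the interior of $Z_c$. There the forms belonging to other cells exceed $|z|^2$. Finally,

$$z_c(\xi)^T(P_c+X_\pi-I)z_c(\xi)=\kappa(\xi^2-1)+\tau p_\pi(\xi).$$

So $P_c+X_\pi$ is essential exactly when $p_\pi$ is visible, with $\omega=\tau/\kappa$. This proves (c). ∎

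## 4 Growth of the Minimum Equivalent Subsets

**Theorem 1.** Let $\mu>1$, $\delta\in(0,1)$ and $m=\max\{3,\lceil\mu^2\rceil\}$. Let $B$ be any matrix with two rows and $\|B\|\le1$. There is a second-order system with at most $18m^2/\delta$ modes, and with $B_i=B$, $R_i=I$, $Q_i\succ0$ and $\|A_i\|<1$, that has the following property. For every $\mu$-admissible sequence $(h_k)$, there is a terminal weight $Q_f\succ0$ such that

$$(1-\delta)h_k\le N_k\le h_k+4\qquad\text{for all }k\ge3.$$

Taking $B=I$ makes every subsystem controllable. Systems with a single input and autonomous systems are covered as well.

The proof uses a scheme with three cells. In one cell, new groups of narrow parabolas are created at every step, and each group multiplies by $m$ per step. A group remains visible as long as its minimum values lie below a threshold. The other two cells read the expansion of $\theta$. One sets the minimum values of each group when it is created, and the other moves the threshold.

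Until Section 4.4, $J\ge1$ is an arbitrary integer and $m$ is as in the theorem.

### 4.1 The Schedule

A *group* is a pair $(b,i)$ with $b\ge1$ and $1\le i\le J$. Its *size* at time $K\ge b$ is $2m^{K-b}$. The following lemma chooses which groups to keep. It also encodes this choice by two sequences with bounded increments, although arbitrarily many groups may be removed at once.

**Lemma 3.** For every $\mu$-admissible $(h_k)$, there are integer sequences $x_0(k),x_1(k)$, $k\ge1$, with $x_0(1)=x_1(1)=0$, whose pairs of increments belong to

$$\mathcal D=\{0,\dots,3J-1\}\times\{0,J\},$$

and which have the following properties. Call $(b,i)$ *alive* at time $K\ge b$ if

$$x_1(b)+i>x_0(K)+J. \tag{9}$$

Then every group alive at time $K$ has $K-b\le K/2$. The total size $\Sigma_K$ of these groups satisfies $\Sigma_1=0$ and

$$\Sigma_K\le h_{K+1}\le\max\Big\{1+\frac mJ,\ \frac{m^2}{2J}\Big\}(\Sigma_K+2)\qquad(K\ge2). \tag{10}$$

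*Proof.* Order the groups lexicographically. Let $S_K(b,i)$ be the total size at time $K$ of the groups $(b',i')\ge(b,i)$ with $b'\le K$. Say that $(b,i)$ is *kept* at time $K\ge b$ if

$$K\le2b-2\quad\text{and}\quad S_K(b,i)\le h_{K+1}.$$

The kept groups form a final segment of the groups with $b\le K$. A group that is not kept at time $K$ is never kept later, because $S_{K+1}(b,i)\ge mS_K(b,i)$ and $h_{K+2}\le mh_{K+1}$. Groups with $b=1$ are never kept.

Let $(b_K,i_K)$ be the last group with $b\le K$ that is not kept at time $K$. This pair is nondecreasing in $K$, and $(b_1,i_1)=(1,J)$. Put $\mathcal B=\{b_K:K\ge1\}$. Define $x_1(1)=0$, and let $x_1(b+1)-x_1(b)$ equal $J$ if $b\in\mathcal B$ or $b+1\in\mathcal B$, and $0$ otherwise. Set

$$x_0(K)=x_1(b_K)+i_K-J.$$

If $b<b_K$, then $x_1(b)\le x_1(b_K)-J$. If $b>b_K$, then $x_1(b)\ge x_1(b_K)+J$. Hence (9) holds exactly when $(b,i)>(b_K,i_K)$, so the groups that are alive are those that are kept.

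Between consecutive elements of $\mathcal B$, the sequence $x_1$ increases by $J$ or $2J$. The increments of $x_0$ therefore lie in $\{0,\dots,3J-1\}$. All claims except the second inequality in (10) now follow from the definition of a kept group.

Let $K\ge2$ and $j=K-b_K$. If $j\ge1$, all $J$ groups with $b=b_K+1$ are alive, so $\Sigma_K\ge2Jm^{j-1}$. The group $(b_K,i_K)$ fails one of the two conditions for being kept. If it fails the second, then

$$h_{K+1}<\Sigma_K+2m^j\le(1+m/J)\Sigma_K+2.$$

If it fails the first, then $j\ge(K-1)/2>0$, and

$$h_{K+1}\le m^{(K+1)/2}\le m^{j+1}\le\frac{m^2}{2J}\Sigma_K.$$

Both cases give (10). ∎

### 4.2 Reading the Schedule from the Terminal Weight

Put $\Lambda=256$. Choose distinct points $\zeta_d\in[-\frac18,\frac18]$ for $d\in\mathcal D$. Let $\gamma$ be their minimum distance, and set $\lambda=\gamma/(5\cdot16^{3J})$. Then

$$\lambda^{-2}\Lambda^{-3J}(\gamma-2\lambda)^2\ge8,\qquad\lambda^{-2}\Lambda^{-3J}\ge1. \tag{11}$$

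The scheme has two cells called *registers*, indexed by $\ell\in\{0,1\}$. Their weights involve a small number $g>0$, fixed in Section 4.3. Register $\ell$ has the following outgoing edges, all with $e_r=0$:

- one edge to $*$, with map $\xi/2$ and weight $g$;
- for each $d=(d_0,d_1)\in\mathcal D$, a loop with map $\zeta_d+\lambda\xi$ and weight $g\lambda^{-2}\Lambda^{-d_\ell}$.

Given the sequences of Lemma 3, let $d(k)\in\mathcal D$ be their pair of increments from $k$ to $k+1$. Define

$$\theta_k=\sum_{j\ge0}\lambda^j\zeta_{d(k+j)},\qquad s_\ell(k)=g^k\Lambda^{-x_\ell(k)}.$$

Then $|\theta_k|\le\frac14$ and $\theta_k=\zeta_{d(k)}+\lambda\theta_{k+1}$. We take $\theta=\theta_1$ in (2). This is the only place where $(h_k)$ enters the construction.

The *correct path* of level $k$ from a register consists of the loops $d(k-1),\dots,d(1)$, followed by the edge to $*$.

**Lemma 4.** In register $\ell$, the correct path of level $k$ has $q_\pi(\xi)=s_\ell(k)(\xi-\theta_k)^2$. Every other path of level $k$ has $q_\pi\ge8s_\ell(k)$ on $[-1,1]$.

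*Proof.* The claim holds for $k=1$. The formula for the correct path passes from $k$ to $k+1$ because

$$\zeta_{d(k)}+\lambda\xi-\theta_k=\lambda(\xi-\theta_{k+1}).$$

If $d\ne d(k)$, then $|\zeta_d+\lambda\xi-\theta_k|\ge\gamma-2\lambda$ on $[-1,1]$. By (11), prefixing this loop to the correct path gives a polynomial that is at least $8gs_\ell(k)\ge8s_\ell(k+1)$ on that interval. Finally, every loop maps $[-1,1]$ into itself and has weight at least $g$. So prefixing any loop to an incorrect path preserves the required bound. ∎

We will use two consequences of Lemmas 2(a) and 4. First, on $[-1,1]$ the correct polynomial $p_\pi$ is at most $2s_\ell(k)$ and vanishes at $\theta_k$, while all others are at least $4s_\ell(k)$. Each register thus has exactly one visible polynomial at each level.

Secondly, let $r$ be an edge into register $\ell$ with constant map $f_r\equiv\frac34$, and let $\pi$ be a path of level $b$ from that register. Then $p_{r\pi}-e_r$ is bounded on $\mathbb R$, hence constant, and

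$$p_{r\pi}-e_r\in\big[\tfrac18,1\big]\,g_rs_\ell(b)\ \text{ if $\pi$ is correct},\qquad p_{r\pi}-e_r\ge4g_rs_\ell(b)\ \text{ otherwise}. \tag{12}$$

### 4.3 Generating the Essential Matrices

The third cell, called the *main cell*, has the following outgoing edges. Only the source edges have $e_r\ne0$.

- **Loops.** For each $\beta\in\{0,\dots,m-1\}$ and each of the $m$ integers $a$ with $-m/2\le a-\beta\sqrt2<m/2$, there is a loop with map $(\xi+a-\beta\sqrt2)/m$ and weight $g$.
- **Source edges.** For each $i\in\{1,\dots,J\}$ and each of the two points $y\in(-1,1)$ with $y\equiv(J+i-1)\sqrt2\pmod1$, there is an edge of *index* $i$ to register $1$. It has constant map $\frac34$, weight $g\Lambda^{-i}$ and polynomial $e_r=(\xi-y)^2$.
- **Threshold edge.** There is one edge to register $0$, with constant map $\frac34$ and weight $g\Lambda^{-J-1/2}$.
- **Terminal edge.** There is one edge to $*$, with constant map $\frac38$ and weight $g$.

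Since $m\ge3$, the loops map $[-1,1]$ into $(-1,1)$. All conditions of Definition 3 hold. The graph and the maps do not depend on $g$, so we may take $\eta$ from Lemma 2 and then fix

$$0<g<\min\Big\{\eta\lambda^2,\ m^{-4},\ \frac1{128J^2}\Big\}. \tag{13}$$

All weights are then at most $\eta$.

Consider a path of level $k$ consisting of $j$ loops, a source edge of index $i$, and the correct path of level $b$ in register $1$. Thus $k=j+1+b$. We say that this path *belongs to the group* $(b,i)$. By (2) and Lemma 4,

$$q_\pi(\xi)=(g/m^2)^j(\xi-y)^2+\varepsilon,\qquad\varepsilon\in\big[\tfrac14,1\big]\,g^k\Lambda^{-x_1(b)-i}, \tag{14}$$

for some real number $y$, called its *center*.

**Lemma 5.** At level $j+1+b$, every center in the group $(b,i)$ is congruent modulo $1$ to $t\sqrt2$ for an integer

$$t\in I_{i,j}=\big[m^j(J+i-1),\ m^j(J+i)\big).$$

Conversely, each point of $(-1,1)$ in one of these congruence classes is the center of exactly one path in the group. In particular, exactly $2m^j$ of these paths have their centers in $(-1,1)$.

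*Proof.* This holds for $j=0$ by construction. Prefixing the loop $(a,\beta)$ changes a center $y$ to $my-a+\beta\sqrt2$. It therefore changes the class of $t\sqrt2$ to that of $(mt+\beta)\sqrt2$, which proves the first claim.

Now let $y'=t'\sqrt2+l\in(-1,1)$, with integers $t'\in I_{i,j+1}$ and $l$. These integers are determined by $y'$, since $\sqrt2$ is irrational. The equation $t'=mt+\beta$ determines $t\in I_{i,j}$ and $\beta$. The preceding center must be

$$\frac{y'+a-\beta\sqrt2}{m}=t\sqrt2+\frac{l+a}{m}.$$

Exactly one permitted $a$ puts this point in the class of $t\sqrt2$. The point lies in $(-1,1)$, so induction gives existence and uniqueness. ∎

**Lemma 6.** For $K\ge1$, the main cell has exactly $1+\Sigma_K$ visible polynomials of level $k=K+1$. Each of its other polynomials of that level is bounded below on $[-1,1]$ by a visible one.

*Proof.* Put $T=g^k\Lambda^{-x_0(K)-J-1/2}$. A path from the main cell consists of loops, one edge leaving the cell, and a possibly empty tail. We consider four cases.

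*Threshold and terminal edges.* These paths give constant polynomials. Since $x_0$ is nondecreasing, Lemmas 2(a) and 4 show that the constants from the threshold edge are at least $T/8$. Those from the terminal edge are at least $g^k/8\ge T/8$. The threshold edge followed by the correct path of level $K$ gives a constant at most $T$. Hence the least constant $\chi$ satisfies

$$T/8\le\chi\le T.$$

*Source edges with an incorrect tail.* By (12) and Lemma 2(b), such a polynomial is everywhere at least the polynomial obtained by correcting the tail. By Lemmas 2(a) and 4, it is strictly larger at the center of the latter. It is therefore invisible, and it does not affect the comparisons at centers below.

*Groups that are not alive.* If (9) fails, then (14) gives, on all of $\mathbb R$,

$$p_\pi\ge\tfrac18g^k\Lambda^{-x_0(K)-J}=2T>\chi.$$

*Groups that are alive.* If (9) holds, then at the center $y$,

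$$p_\pi(y)\le g^k\Lambda^{-x_0(K)-J-1}=T/16<\chi. \tag{15}$$

The intervals $I_{i,j}$ are pairwise disjoint, so different groups have different centers. Since $j\le K/2$ for a group that is alive, all integers $t$ involved are smaller than $2Jm^{K/2}$.

For an integer $t\ge1$ and the integer $l$ nearest to $t\sqrt2$,

$$|t\sqrt2-l|=\frac{|2t^2-l^2|}{t\sqrt2+l}\ge\frac1{4t}.$$

Put $\sigma=1/(8Jm^{K/2})$. It follows that distinct centers of groups that are alive have distance at least $\sigma$ from one another and from every integer. If $|\xi-y|\ge\sigma$, then (13) and (14) give

$$p_\pi(\xi)\ge\tfrac12(g/m^2)^{K/2}\sigma^2=\frac{g^{K/2}m^{-2K}}{128J^2}>g^{K+1}>T. \tag{16}$$

If $y\notin(-1,1)$, then (16) holds on all of $[-1,1]$, so $p_\pi>\chi$ there. If $y\in(-1,1)$, then Lemma 5, (15), (16) and the preceding cases show that $p_\pi$ is the only minimizer at $y$. Also,

$$p_\pi(y)<g^{K+1}<\sigma\le1-|y|\le1-y^2,$$

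so $p_\pi$ is visible. By Lemma 5 there are $\Sigma_K$ such polynomials.

Finally, every nonconstant polynomial exceeds $\chi$ at $\xi=0$, and $\chi<1$. Thus $\chi$ is visible as well. ∎

### 4.4 Completion of the Proof

*Proof of Theorem 1.* The scheme has $2(6J+1)+m^2+2J+2$ edges. Lemma 2 gives a system with

$$M=14J+m^2+5 \tag{17}$$

modes, which does not depend on $(h_k)$. At level $1$, each of the three cells has a single polynomial, and it is visible. Hence $N_1=4$. For $K\ge1$, Lemmas 2(c), 4 and 6 give

$$N_{K+1}=4+\Sigma_K. \tag{18}$$

Take $J=\lceil m^2/\delta\rceil$. Then $M\le18m^2/\delta$, because $m^2\ge9$. For $k\ge3$, (10) and (18) yield $N_k\le h_k+4$ and $h_k\le(1+\delta)N_k$. The latter implies $(1-\delta)h_k\le N_k$. ∎

**Corollary 1.** For a sequence $(h_k)$ of positive integers, the following are equivalent.

1. The ratios $h_{k+1}/h_k$ are bounded above.
2. Some DLQRS problem has $N_k=\Theta(h_k)$.
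3. Some second-order DLQRS problem with stable, controllable subsystems and positive definite weights has $N_k=\Theta(h_k)$.

*Proof.* Statement 3 implies 2, and 2 implies 1 by Lemma 1. If 1 holds, replace $h_0$ by $1$ and apply Theorem 1 with $B=I$, $\delta=\frac12$ and $\mu$ large enough. ∎

The test in [1, Lemma 3] discards a matrix if it dominates, in the semidefinite order, a convex combination of the other distinct matrices in the set. In general this is only a sufficient condition for redundancy.

**Corollary 2.** In the problems constructed above, value iteration with this test retains exactly $\Gamma(\mathcal H_k)$ at every step.

*Proof.* The test never discards an essential matrix. Let $P$ be a nonessential member of $\rho_{\mathbb M}(\Gamma(\mathcal H_{k-1}))$. We claim that there is an essential matrix $P'$ with

$$z^TPz\ge\min\{|z|^2,z^TP'z\}\quad\text{for all }z.$$

If $P\notin\mathcal S_k$, apply (8) to a path with a visible polynomial. If $P=P_c+X_\pi\in\mathcal S_k$, then $p_\pi$ is bounded below on $[-1,1]$ by a visible polynomial, by Lemma 4 or Lemma 6. This proves the claim on $Z_c$, and $z^TPz\ge|z|^2$ outside $Z_c$.

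Yuan's lemma [12] states that if the maximum of two quadratic forms is everywhere nonnegative, then some convex combination of their matrices is positive semidefinite. Applied to $P-I$ and $P-P'$, it gives $P\succeq tI+(1-t)P'$ for some $t\in[0,1]$. So $P$ is discarded, and the result follows by induction. ∎

*Remark 1.* For a fixed system of Theorem 1, all the terminal weights lead to the same limit

$$V_\infty(z)=\min\big\{|z|^2,\ \min_cz^TP_cz\big\},$$

where $c$ ranges over the three cells. Indeed, each cell has a path of level $k$ with $\|X_\pi\|=O(g^k)$, so $0\le V_k(z)-V_\infty(z)\le O(g^k)|z|^2$. Thus exponential convergence to a function with only four pieces is compatible with every admissible order of growth.

## 5 Limits on the Accuracy

Theorem 1 allows a relative error $\delta$ and uses more modes as $\delta$ decreases. We now show that both features are necessary. We use two standard results, in which $s,D\ge2$ and the exponent $c$ depends only on the number of variables.

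- An existential formula over $\mathbb R$ in $s$ polynomials of degree at most $D$ is equivalent to a quantifier-free formula in at most $(sD)^c$ polynomials of degree at most $(sD)^c$ [13].
- A family of $s$ real polynomials of degree at most $D$ takes at most $(sD)^c$ sign patterns [14].

By (1), the sets $\mathcal H_k$ depend only on $Q_f$ and on the matrices $A_i$, $Q_i$ and $G_i=B_iR_i^{-1}B_i^T$.

**Lemma 7.** Consider a family of DLQRS problems of order $n$ with $M$ modes, in which at most $d$ entries of these matrices vary. For $K\ge1$, the vector $(N_0,\dots,N_K)$ takes at most $(2M)^{cK}$ values on the family, where $c$ depends only on $n$ and $d$.

*Proof.* For a word $w$ of modes, let $P_w$ be the result of applying the corresponding Riccati mappings to $Q_f$. If $P=U/a\succeq0$ with $a>0$, then

$$P(I+G_iP)^{-1}=\frac{U\,\operatorname{adj}(aI+G_iU)}{\det(aI+G_iU)},$$

and the denominator is positive. By induction, for $|w|\le K$, the matrix $P_w$ is a polynomial matrix in the data divided by a polynomial that is positive on the family. All degrees are at most $C^K$, where $C$ depends only on $n$.

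Order the words of each length. For a word $w$, consider the following statement: $P_w$ differs from $P_{w'}$ for every earlier word $w'$ of the same length, and there is a $z$ such that every word $w'$ of that length satisfies

$$P_{w'}=P_w\quad\text{or}\quad z^TP_wz<z^TP_{w'}z.$$

Exactly $N_k$ words of length $k$ satisfy this statement. After clearing denominators, it is an existential formula in $n+d$ variables, with at most $(n^2+1)M^K$ polynomials of degree at most $2C^K+2$.

There are at most $(2M)^K$ words of length at most $K$. Eliminate $z$ from all their formulas. The signs of the resulting polynomials in the $d$ parameters determine $(N_0,\dots,N_K)$. Both the number and the degrees of these polynomials are at most $(2M)^{c'K}$, with $c'=c'(n,d)$. The bound on sign patterns completes the proof. ∎

**Theorem 2.** Let $\mu>1$.

1. Let $0<\delta\le\frac12$, and fix a system of order $n$ with $M$ modes. Suppose that, for every $\mu$-admissible $(h_k)$, some terminal weight gives $(1-\delta)h_k\le N_k\le h_k+O(1)$ for all large $k$. Then
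$$M\ge\mu\qquad\text{and}\qquad(2M)^c\ge\frac{\ln\mu}{4\delta},$$
where $c>0$ depends only on $n$.
2. There is an increasing, unbounded, $\mu$-admissible sequence $(h_k)$ such that $N_k/h_k\to1$ fails for every DLQRS problem, of any order and with any number of modes.

*Proof.* Put $h_0=1$, and let the increments $\ln h_{k+1}-\ln h_k$ be independent and uniformly distributed on $[0,\ln\mu]$. Almost surely, $(h_k)$ is increasing, unbounded and $\mu$-admissible.

Fix a family as in Lemma 7 and an $\epsilon>0$ with

$$2\epsilon(2M)^c<\ln\mu. \tag{19}$$

For a fixed vector $(N_0,\dots,N_K)$, successive conditioning shows that

$$\Pr\big(|\ln N_k-\ln h_k|\le\epsilon\text{ for }K_0<k\le K\big)\le\Big(\frac{2\epsilon}{\ln\mu}\Big)^{K-K_0}.$$

The probability that some member of the family satisfies these inequalities is at most $(2M)^{cK}$ times this bound. By (19), it tends to zero as $K\to\infty$. Take a countable union over $K_0$. Almost surely, no member of the family has $|\ln N_k-\ln h_k|\le\epsilon$ for all large $k$.

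For part 1, let only $Q_f$ vary, so that $c$ depends only on $n$. If $h_k\to\infty$, the assumed bounds imply $|\ln N_k-\ln h_k|\le2\delta$ for all large $k$. Hence (19) must fail for $\epsilon=2\delta$, which is the second inequality. The first follows by taking $h_k=\mu^k$ and using $N_k\le M^k$.

For part 2, fix $(n,M)$, let all entries vary, and choose $\epsilon$ to satisfy (19). Almost surely, no problem in this family has $N_k/h_k\to1$. There are only countably many pairs $(n,M)$, so almost every sequence has the required property. ∎

*Remark 2.* Fix $\mu$ and let $\delta\to0$. The least number of modes of a second-order system with the property in Theorem 1 is $(1/\delta)^{\Theta(1)}$. We have not determined the exponent.

## 6 Examples

Take $\mu=2$, $m=4$, $J=1$ and $B=I$ in Section 4. By (17), this gives one second-order system with 35 stable, controllable subsystems. By (10) and (18), every $2$-admissible sequence has a terminal weight for which

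$$h_k/8\le N_k\le h_k+4\qquad\text{for all }k.$$

Moreover, $N_k=4$ whenever $k\ge1$ and $h_k=1$, because every group has size at least two. All the examples below use this system.

### 6.1 Slow and Intermediate Growth

A nondecreasing positive sequence whose ratios are eventually at most $2$ agrees, up to constant factors, with a $2$-admissible sequence. Hence $N_k$ can have order $k^\alpha$ for any real $\alpha>0$, order $\log\log k$, or order $e^{\sqrt k}$. There is no gap between bounded and linear growth, and none between polynomial and exponential growth.

### 6.2 An Arbitrarily Long Plateau

Fix $K$, and let $h_k=\max\{1,2^{k-K}\}$. Then $N_k=4$ for $1\le k\le K$, while $N_k\ge2^{k-K-3}$ for $k>K$. By Corollary 2, these are also the sizes returned by convex pruning. A run of constant sizes, such as those in Tables 1 and 2 of [1], therefore does not by itself imply that the sizes remain bounded, however long the run is.

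### 6.3 Repeated Collapse

Let $h_0=1$, and let $h_k=2^{k-l!}$ for $l!\le k<(l+1)!$ and $l\ge1$. Then $N_k=4$ at every factorial horizon, and

$$\liminf_{k\to\infty}N_k^{1/k}=1,\qquad\limsup_{k\to\infty}N_k^{1/k}=2.$$

Thus an exponential growth rate need not exist. An exponentially large MES can shrink to four matrices in one step, and it can do so infinitely often.

## 7 Conclusion

Up to constant factors, the possible size sequences of minimum equivalent subsets are exactly the sequences of positive integers whose consecutive ratios are bounded above. For a given bound on the ratios, they all occur in one second-order system as its terminal weight varies. Relative accuracy $\delta$, up to an additive constant, can be reached with $O(1/\delta)$ modes and requires at least a power of $1/\delta$. Asymptotic equality is impossible in general.

Low order, controllability, positive definite weights and fast convergence therefore impose no further restriction on the order of growth under exact pruning. The construction uses exact ties between modes and some singular matrices $A_i$. It makes no claim about generic systems, and its many essential matrices are not needed for approximation to a fixed tolerance at large horizons. We leave open which growth types occur with only two subsystems, or when all $A_i$ are invertible.
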